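# Distributed Mini-Batch SDCA with Short Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the guarantees of Takáč, Richtárik and Srebro for distributed mini-batch dual coordinate ascent. Each iteration still reads $b$ examples, but the machines sum only $q$ numbers instead of a vector in $\mathbb R^d$. For arbitrary smooth or Lipschitz convex losses and any balanced partition of the data, we obtain the accelerated mini-batch rate plus one additive term in $1/q$. This term is governed by the nuclear norm of the data, and that dependence is nearly optimal among oblivious linear methods.

## 1 Introduction

Stochastic dual coordinate ascent (SDCA) [1] is a standard way to train regularized linear predictors, and mini-batches let it run on many machines. Takáč, Richtárik and Srebro [2] proved that mini-batch SDCA reaches a small duality gap in
$$\tilde O\Big(\frac{n+\kappa}{b}+\sigma^2\kappa\Big)$$
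iterations. Here $n$ is the number of examples, $b$ the batch size, $\kappa$ the condition number and $\sigma$ the normalized spectral norm of the data. Mini-batch Katyusha [3] later reduced this to $\tilde O(T_0)$, where
$$T_0=\frac{n+\sqrt{n\kappa}}{b}+\sigma\sqrt\kappa .$$

Both methods sum a $d$-dimensional vector across the machines in every iteration. Shorter messages have been studied in two ways. Error-compensated methods [4] allow mini-batches, but their iteration bounds grow in proportion to the compression ratio. Random projection [5] and coordinate [6] methods do reduce total communication, but they visit all $n$ examples in every iteration. Can small batches and short messages be combined without multiplying their costs?

We show that they can. With messages of $q\le d$ numbers,
$$\tilde O\Big(T_0+\frac{d+\sqrt{\min\{n,d\}\,\kappa}}{q}\Big)$$
iterations suffice. Thus the accelerated rate is retained with about one transmitted number per example in the batch, in addition to the cost of transmitting the predictor.

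We also show how communication depends on the data. At the price of an arbitrarily small increase in the exponent, $\sqrt{\min\{n,d\}}$ can be replaced by the normalized nuclear norm, which is much smaller when the spectrum decays. To our knowledge, such a bound was previously available only for quadratic objectives with full gradients [5]. As in [1, 2], our upper bounds control the duality gap.

## 2 Setup and Preliminaries

Let $X\in\mathbb R^{n\times d}$ have rows $x_i^T$, let $\phi_i:\mathbb R\to[0,\infty)$ be convex, and let $\lambda>0$. The primal and dual objectives are
$$P(w)=f(w)+\rho(w),\qquad D(\alpha)=-\Psi(\alpha)-\rho(w_\alpha),$$
where
$$f(w)=\frac1n\sum_i\phi_i(x_i^Tw),\quad \rho(w)=\frac\lambda2\|w\|^2,\quad \Psi(\alpha)=\frac1n\sum_i\phi_i^*(-\alpha_i),\quad w_\alpha=\frac{X^T\alpha}{\lambda n}.$$
Their optimizers satisfy $w^*=w_{\alpha^*}$. The duality gap is $\mathcal G(w,\alpha)=P(w)-D(\alpha)$. Nonnegativity of the losses gives $\mathcal G(0,0)\le P(0)$. We measure accuracy relative to $P(0)$, which is at most $1$ under the normalization $\phi_i(0)\le1$ of [2].

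**Assumptions on losses and data.** The losses are either $(1/\gamma)$-smooth, in which case $\kappa=1/(\lambda\gamma)$, or $L$-Lipschitz. We are given bounds
$$\|x_i\|\le1,\qquad \|X\|\le\sigma\sqrt n,\qquad \|X\|_*\le\nu\sqrt n,\qquad \nu\ge1,$$
where $\|X\|$ is the largest singular value and $\|X\|_*$ is the sum of the singular values. Put $r=\min\{n,d\}$. The values $\sigma=1$ and $\nu=\sqrt r$ are always valid, and we use them in place of any weaker bounds. The parameter $\sigma^2$ of [2] is also valid here. With $\omega=\min\{1,\sigma\nu\}$ we have $\|X\|_F^2\le\omega n$.

**Cost of an iteration.** Each of $C$ machines holds $n/C$ examples, assigned arbitrarily. The batch size $b\le n$ is a multiple of $C$, and the machines share a random seed. In one *iteration*, each machine reads at most $b/C$ of its examples and contributes a vector in $\mathbb R^q$, and all machines receive the sum. The method of [2] has $q=d$. We count real numbers, not bits.

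A method *$(\varepsilon,\delta)$-solves* an instance in $T$ iterations if it always stops by then and, with probability at least $1-\delta$, returns a pair with $\mathcal G(w,\alpha)\le\varepsilon P(0)$. Every machine must know $w$, and the owner of example $i$ must know $\alpha_i$. Throughout, $\varepsilon,\delta\in(0,1/2)$, and $\tilde O$ hides powers of $\log(nd(2+\kappa)/(\varepsilon\delta))$.

## 3 Mini-Batched SDCA with Sketched Messages

Machine $c$ maintains its share $z^c$ of $w_\alpha$, namely the sum of $\alpha_ix_i/(\lambda n)$ over its own examples. The shares are never added in full. Instead, a common predictor $w$ follows $w_\alpha$ through sketches.

We use CountSketch [7]. This is a matrix $R\in\mathbb R^{q\times d}$ with independent columns, each containing one random sign in a uniformly random row and zeros elsewhere.

> **Algorithm 1.** Input: a step $\theta$ and a sampling $\hat S$. Set $\alpha=0$ and $w_{-1}=w_0=0$. For $t=0,1,\dots$:
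>
> 1. Set $y_t=w_t+(1-\theta)(w_t-w_{t-1})$.
> 2. Draw $S_t\sim\hat S$. For $i\in S_t$ in parallel, set $\alpha_i\leftarrow\alpha_i-\frac{\theta n}{b}\big(\phi_i'(x_i^Ty_t)+\alpha_i\big)$, and update the shares.
> 3. Draw a common CountSketch $R_t$ and sum the vectors $R_tz^c$ to obtain $R_tw_\alpha$.
> 4. Set $w_{t+1}=w_t+\theta R_t^T(R_tw_\alpha-R_tw_t)$.

All draws are independent. Besides processing its part of the batch, a machine performs $O(d)$ operations per iteration. Without the sketch, the method combines the dual step of Quartz [8] with the primal averaging of ASDCA [9]. Our use of the duality gap as a potential follows [8].

The sampling may be any distribution with $\Pr(i\in\hat S)=b/n$. Let $h_{[S]}$ be $h$ with the entries outside $S$ set to zero. We need a number $v_0$ such that
$$\mathbb E\big\|X^T(h_{[\hat S]}-\tfrac bnh)\big\|^2\le\tfrac bn\,v_0\|h\|^2\qquad\text{for all }h\in\mathbb R^n. \tag{1}$$

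**Distributed sampling.** Each machine independently picks a uniform subset of $b/C$ of its examples. This includes serial and standard mini-batch sampling. The sum of a uniform $m$-subset of vectors $a_1,\dots,a_N$, with $N\ge2$, has variance
$$\frac{m(N-m)}{N(N-1)}\sum_i\|a_i-\bar a\|^2\le\frac mN\sum_i\|a_i\|^2 .$$
Summing over machines shows that $v_0=1$ is valid. This is our default sampling.

**Samplings with an ESO.** The theorems of [2] assume the expected separable overapproximation $\mathbb E\|X^Th_{[\hat S]}\|^2\le\frac bn\sum_iv_ih_i^2$. A second moment bounds both the variance and the squared mean. Hence $v_0=\|v\|_\infty$ and $\sigma^2=\|v\|_\infty/b$ are valid under this assumption.

## 4 Shrinking the Problem

### 4.1 Motivation

The cost of Algorithm 1 contains the terms $\kappa/b$ and $(d+\omega\kappa)/q$. Proximal acceleration [10] would replace the problem by about $1/\tau$ problems with condition number $\tau^2\kappa$. However, each of these would cost a pass over the data and $d$ transmitted numbers. We therefore shrink both dimensions of the data matrix along with the condition number.

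In the next two lemmas, primes denote parameters of the subproblems. Each subproblem is a smooth instance as in Section 2, with the same $C$, $b$ and $q$. It needs to be solved only with $\log(1/(\varepsilon'\delta'))=\tilde O(1)$. Reading one of its examples requires reading one original example on the same machine. The probability that its stated data bounds fail is included in $\delta$.

### 4.2 Fewer Features

The first reduction is a form of iterative dual random projection [11, 12]. We include a proof because we need to track the spectral parameters.

**Lemma 1.** *Let $m=\min\{r,1+\nu\sqrt\kappa\}$. A smooth instance can be $(\varepsilon,\delta)$-solved using $\tilde O(n/b+d/q)$ iterations and $\tilde O(1)$ subproblems with*
$$n'=n,\quad d'=\tilde O(m),\quad \kappa'=\tilde O(\kappa),\quad \sigma'^2\kappa'\le2\sigma^2\kappa+1,\quad \nu'\le\nu .$$

### 4.3 Fewer Examples

The second reduction uses the momentum and random snapshots of loopless Katyusha [3, 13], with a proximal step on a sample in place of the gradient step. We control the bias of this step by stability, as in the analysis of minibatch-prox [14].

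**Lemma 2.** *Let $\tau\in(0,1/4]$ with $\log(1/\tau)=\tilde O(1)$. A smooth instance can be $(\varepsilon,\delta)$-solved using*
$$\tilde O\Big(\frac{n+\sqrt{n\kappa}}b+\frac{1+d/q}{\tau}\Big)$$
*iterations and $\tilde O(1/\tau)$ subproblems with $d'=d$, $\kappa'=\tau^2\kappa$ and*
$$b\le n'\le\min\{2n,\;b+8\tau\sqrt{n\kappa}\},\quad \sigma'^2\kappa'\le2\tau^2\sigma^2\kappa+\tilde O(1),\quad \nu'=\tilde O(\nu).$$

After Lemma 2 lowers $\kappa$, Lemma 1 can lower the dimension again, so the two can be alternated. A related idea for linear systems is multi-level sketched preconditioning [15].

## 5 Convergence Guarantees

We begin with Algorithm 1 on its own and then add the reductions. All proofs are in Appendix B.

**Theorem 3 (Smooth loss).** *Run Algorithm 1 with a sampling satisfying (1) and*
$$\frac1\theta=\max\Big\{2,\ \frac{n+2v_0\kappa}{b},\ 2\sigma\sqrt\kappa,\ \frac{4d+20\omega\kappa}{q}\Big\}.$$
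*After $T$ iterations,*
$$\mathbb E\,\mathcal G(w_T,\alpha^{(T)})\le(1-\theta)^TP(0).$$
*In particular, $\lceil\theta^{-1}\log(1/(\varepsilon\delta))\rceil$ iterations $(\varepsilon,\delta)$-solve the instance. If $q=d$ and $R_t=I$, the last entry of the maximum can be omitted.*

**Theorem 4 (Smooth loss, accelerated).** *A smooth instance can be $(\varepsilon,\delta)$-solved within either of the following numbers of iterations.*

*(a) For $1\le q\le d$,*
$$\tilde O\Big(\frac{n+\sqrt{n\kappa}}b+\sigma\sqrt\kappa+\frac{d+\sqrt{r\kappa}}q\Big).$$

*(b) For any $q\ge1$ and any fixed $\eta>0$,*
$$\tilde O\Big(W^{1+\eta}+\frac dq\Big),\qquad W=\frac{n+\sqrt{n\kappa}}b+\sigma\sqrt\kappa+\frac{\nu\sqrt\kappa}q .$$
*In (b), the hidden constant and the power of the logarithm depend on $\eta$.*

The amortized arithmetic in Theorem 4 is $\tilde O(bd/C)$ per machine and iteration.

**Theorem 5 (Lipschitz loss).** *Suppose the losses are $L$-Lipschitz with $\phi_i(0)\le1$. Set $\kappa=L^2/(\lambda\varepsilon)$. Within either bound of Theorem 4, one can find a pair with $\mathcal G(w,\alpha)\le\varepsilon$ with probability at least $1-\delta$.*

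We next show that the term $\nu\sqrt\kappa$ is necessary for methods of this kind. Consider squared losses $\phi_i(t)=(t-c_i)^2/(2\gamma)$. Call a method *oblivious linear* if, once its seed is fixed, the $Q$ numbers it sums during the whole run have the form
$$m_j=\sum_ic_i\,a_{ij}^Tx_i+\sum_{l<j}m_l\Big(\beta_{jl}+\sum_ix_i^TA_{ijl}x_i\Big), \tag{2}$$
and its output $w$ is linear in $(m_1,\dots,m_Q)$. The coefficients may depend on the seed and the declared parameters, but not on the data.

Our methods have this form. Each dual variable is a multiple of $c_i$ plus the inner product of $x_i$ with a linear function of earlier messages, and both reductions preserve this property. The method of [2] with fixed weights also has this form.

**Theorem 6 (Lower bound).** *Let $k\le\min\{d,\kappa/2\}$ divide $n$. Suppose an oblivious linear method $(\varepsilon,\delta)$-solves every squared-loss instance with $\nu=\sqrt k$ and $\sigma=1/\sqrt k$, where $\delta<1/(k(Q+1))$. Then, whatever its batch size,*
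$$Q\ge\frac18\,\nu\sqrt\kappa\,\log\frac1{2\varepsilon}.$$

The proof applies the polynomial method for oblivious algorithms [16] to a determinant. We make no lower-bound claim for arbitrary protocols.

## 6 Guarantees and Speedups for Specific Message Lengths

**Full messages.** For any sampling with an ESO, Theorem 3 with $R_t=I$ gives $1/\theta\le2(n+\|v\|_\infty\kappa)/b$. This recovers the smooth-loss rate of [2] within a factor of two. For distributed sampling it replaces $\sigma^2\kappa$ by $\sigma\sqrt\kappa$. The gap in [2] is evaluated at $w_\alpha$. Lemma 9 converts our bounds to that gap, with an extra factor $2+\kappa$ inside the logarithm.

**Messages as short as the batch.** From here on, suppose for simplicity that the examples have unit norm, so that $\sigma^2\ge1/r$. Take
$$q=\Big\lceil\frac{d+\sqrt{r\kappa}}{T_0}\Big\rceil\le\min\Big\{d,\ \Big\lceil b+\frac d{T_0}\Big\rceil\Big\}.$$
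Theorem 4(a) then gives $\tilde O(T_0)$ iterations, and the total number of values summed is $\tilde O(d+\sqrt{r\kappa}+T_0)$. Full messages use $\tilde O(dT_0)$.

For example, let $n=d=\kappa$, $\sigma=\Theta(1)$ and $b=q=\sqrt n$. Up to logarithms, the bound of [2] uses $n$ dense vector sums and that of [3] uses $\sqrt n$. Algorithm 1 takes $O(\sqrt n\log(1/\varepsilon))$ iterations to reach expected gap $\varepsilon P(0)$. Its entire communication equals that of $O(\log(1/\varepsilon))$ dense vector sums.

**Decaying spectra.** By Theorem 4(b), $q=\lceil\nu/\sigma+d/T_0\rceil$ gives $\tilde O(T_0^{1+\eta})$ iterations. If the eigenvalues of $X^TX/n$ are $O(j^{-2})$, then $\nu/\sigma=O(\log d)$. Once $T_0\ge d$, messages of logarithmic length therefore suffice.

By Theorem 5, the conclusions drawn from Theorem 4 also hold for the hinge loss, with $\kappa=1/(\lambda\varepsilon)$.

## 7 Comparison with Other Communication-Efficient Methods

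The table specializes earlier bounds to our setting and omits logarithms.

| Method | Iterations | Examples per iteration | Numbers summed in total |
|---|---|---|---|
| Mini-batch SDCA [2] | $\frac{n+\kappa}b+\sigma^2\kappa$ | $b$ | $d\,(\frac{n+\kappa}b+\sigma^2\kappa)$ |
| Mini-batch Katyusha [3] | $T_0$ | $b$ | $dT_0$ |
| CORE [5] | $1+\sigma^2\kappa$ | $n$ | $d+\kappa$ |
| Accelerated CORE, quadratics [5] | $1+\sigma\sqrt\kappa$ | $n$ | $d+\nu\sqrt\kappa$ |
| Accelerated coordinate descent [6] | $d+\sqrt{d\kappa}$ | $n$ | $d+\sqrt{d\kappa}$ |
| **Theorem 4(a)** | $T_0$ | $b$ | $d+\sqrt{r\kappa}+T_0$ |
| **Theorem 4(b)** | $T_0^{1+\eta}$ | $b$ | $T_0^\eta(d+\nu\sqrt\kappa+T_0)$ |

CORE is the closest earlier work. We take from it the observation that the error of a common random projection is paid for through the trace of the Hessian. Sketching a mini-batch gradient directly would multiply the sampling and sketching variances. Algorithm 1 sketches the accumulated residual $w_\alpha-w$ instead. Strong convexity of the regularizer then absorbs the sketching error, while strong convexity of the conjugate losses separately absorbs the sampling error.

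Coordinate descent reads only one feature of each example per iteration. Its arithmetic on dense data is $\tilde O(n(d+\sqrt{d\kappa}))$. In the range of linear speedup, that of Theorem 4(a) is $\tilde O(d(n+\sqrt{n\kappa}))$, which is the better bound when $n>d$ and the worse one when $d>n$.

For $q\le d/2$, the bound for error-compensated Katyusha with sparsification [4] contains a term of order at least $(d/q)\sigma\sqrt\kappa$. The doubly stochastic method of [17] samples both examples and features, but its bound involves the product of $n/b$ and $d/q$.

Some methods obtain fewer rounds by other means. Distributed SVRG [18] relies on a random allocation of the data. For quadratics, deflation [19] needs only $\tilde O(\kappa^{1/3})$ full gradients, each a dense vector. Deflation is not oblivious, and it can communicate less than our methods when the rank is small and $\kappa$ is very large.

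## A Technical Results

**Lemma 7.** *If $R$ is a CountSketch and $\Pi=R^TR$, then $\mathbb E\Pi=I$. For any fixed matrix $A$ and vector $u$,*
$$\mathbb E\|A(\Pi-I)u\|^2\le\tfrac2q\|A\|_F^2\|u\|^2 .$$

*Proof.* The diagonal entries of $\Pi$ equal one. The entries $\Pi_{jk}$ with $j<k$ are uncorrelated, with mean zero and variance $1/q$. So for each row $a^T$ of $A$,
$$\mathbb E\big(a^T(\Pi-I)u\big)^2=\tfrac1q\sum_{j<k}(a_ju_k+a_ku_j)^2\le\tfrac2q\|a\|^2\|u\|^2 .$$
Sum over the rows. ∎

**Lemma 8 (Matrix Chernoff and Bernstein bounds [20]).** *Let $Y_1,\dots,Y_N$ be independent positive semidefinite $k\times k$ matrices.*

*(i) If $\|Y_j\|\le1$ and $\|\sum_j\mathbb EY_j\|\le\mu$, then $\Pr(\|\sum_jY_j\|>2\mu+\ell)\le ke^{-\ell}$ for all $\ell>0$.*

*(ii) If the $Y_j$ are identically distributed, $\|Y_j\|\le M$ and $\|\mathbb EY_1\|\le1$, then*
$$\Pr\Big(\Big\|\tfrac1N\sum_jY_j-\mathbb EY_1\Big\|>\tfrac1{10}\Big)\le2k\,e^{-N/(300M)} .$$

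For a smooth instance, define $e_P(w)=P(w)-P(w^*)$, $e_D(\alpha)=D(\alpha^*)-D(\alpha)$ and
$$K=\frac\kappa nXX^T,\qquad \mathcal N(\Delta)=\frac\gamma{2n}\Delta^T(K+I)\Delta .$$
Note that $\rho(w_\Delta)=\frac\gamma{2n}\Delta^TK\Delta$.

**Lemma 9.** *(i) $\mathcal N(\alpha-\alpha^*)\le e_D(\alpha)$ and $\mathcal G(w_\alpha,\alpha)\le(2+\kappa)e_D(\alpha)$.*

*(ii) $\|\nabla P(w)\|^2\le2\lambda(1+\kappa)e_P(w)$. If $\alpha_i=-\phi_i'(x_i^Tw)$ for all $i$, then $\mathcal G(w,\alpha)\le(1+\kappa)e_P(w)$.*

*Proof.* Each $\phi_i^*$ is $\gamma$-strongly convex, so $-D-\mathcal N$ is convex. This gives the first inequality. The function $P$ is $\lambda(1+\kappa)$-smooth, so
$$e_P(w_\alpha)\le(1+\kappa)\rho(w_\alpha-w^*)\le(1+\kappa)e_D(\alpha),$$
which proves (i). Smoothness also gives the gradient bound in (ii). For the stated $\alpha$, Fenchel's equality gives $\mathcal G(w,\alpha)=\rho(w-w_\alpha)=\|\nabla P(w)\|^2/(2\lambda)$. ∎

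## B Proofs

### B.1 Proof of Lemma 1

**The embedding.** Pad the examples with zeros so that $d$ is a power of two. Let $H$ be the orthogonal Hadamard matrix and $\Theta$ a diagonal matrix of random signs. Put
$$\ell=2\log(24nd/\delta),\qquad d'=\lceil300\ell^2m\rceil .$$
Form $\Omega$ from $d'$ independent uniformly chosen rows of $\sqrt{d/d'}\,H\Theta$. It can be applied to a vector in $\tilde O(d)$ operations.

Let $U=\sqrt{\kappa/n}\,X^T(K+I)^{-1/2}$. Write the nonzero eigenvalues of $K$ as $s_j^2$. There are at most $r$ of them, and $\sum_js_j\le\nu\sqrt\kappa$. Hence
$$\|U\|\le1,\qquad \|U\|_F^2=\sum_j\frac{s_j^2}{1+s_j^2}\le m .$$

Consider the examples, the columns of $U$, and the right singular vectors of $X$ with nonzero singular value. These are at most $3n$ vectors. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/4$ each such vector $u$ satisfies $\|H\Theta u\|_\infty^2\le\ell\|u\|^2/d$, and therefore $\|\Omega u\|^2\le\ell\|u\|^2$.

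Fix such a $\Theta$. Then $U^T\Omega^T\Omega U$ is an average of $d'$ independent positive semidefinite matrices with mean $U^TU$ and norm at most $\ell m$. By Lemma 8(ii), except with probability $\delta/4$, the matrix $K'=\frac\kappa nX\Omega^T\Omega X^T$ satisfies
$$-\tfrac1{10}(K+I)\preceq K'-K\preceq\tfrac1{10}(K+I). \tag{3}$$
Assume that both events hold.

The subproblems have examples $x_i'=\Omega x_i/\sqrt\ell$ and regularization $\lambda'=\lambda/\ell$. Thus $\|x_i'\|\le1$, $\kappa'=\ell\kappa$ and $\frac{\kappa'}nX'X'^T=K'$. The bound on $\sigma'$ follows from (3). Applying the triangle inequality to the singular value decomposition of $X$ gives $\|X'\|_*\le\|X\|_*$.

**One stage.** Start from $\alpha=0$. Given the current $\alpha$, compute $w_\alpha$ on all machines in $\lceil n/b\rceil+\lceil d/q\rceil$ iterations. With $t_i=x_i^Tw_\alpha$, use the losses
$$\tilde\phi_i(t)=\phi_i(t_i+t)+\alpha_i(t_i+t)+\phi_i^*(-\alpha_i).$$
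They are convex and $(1/\gamma)$-smooth, and they are nonnegative by Fenchel's inequality. The subproblem has $P'(0)=\mathcal G(w_\alpha,\alpha)$, and
$$\tilde\phi_i^*(-\Delta_i)=\phi_i^*(-\alpha_i-\Delta_i)-\phi_i^*(-\alpha_i)+\Delta_it_i .$$
Its dual $D'(\Delta)$ is therefore $D(\alpha+\Delta)-D(\alpha)$ with $K'$ replacing $K$ in the term quadratic in $\Delta$. By (3), on their common domain,
$$|D'(\Delta)-D(\alpha+\Delta)+D(\alpha)|\le\mathcal N(\Delta)/10. \tag{4}$$

Solve the subproblem with $\varepsilon'=1/(10(2+\kappa))$, obtaining a dual vector $\Delta$, and replace $\alpha$ by $\alpha+\Delta$. Let $e$ and $e^+$ be the old and new dual errors. Lemma 9(i) gives $D'(\Delta)\ge D'(\alpha^*-\alpha)-e/10$. Apply (4) at both points:
$$e^+\le\frac{e+\mathcal N(\alpha^*-\alpha)+\mathcal N(\Delta)}{10}\le\frac{e+e+(2e+2e^+)}{10}.$$
Hence $e^+\le e/2$.

Run $J=\lceil\log_2((2+\kappa)/\varepsilon)\rceil$ stages, each with $\delta'=\delta/(2J)$, and return $(w_\alpha,\alpha)$. Since $e_D(0)\le P(0)$, Lemma 9(i) gives the required gap. ∎

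### B.2 Proof of Lemma 2

**The method.** Put $h=\tau^2/\lambda$, so that $\kappa'=h/\gamma$. Each stage uses a list $S$ of $n'$ examples.

- If $\kappa'\le n/16$, set $p=\sqrt{\kappa'/n}$. Let $n'$ be the least multiple of $C$ that is at least $\max\{b,8\sqrt{n\kappa'}\}$. In every stage, each machine draws $n'/C$ of its examples independently and uniformly with replacement. Note that $p\le1/4$ and $\kappa'/n'\le p/8$.
- Otherwise set $p=0$ and $n'=n$, and let $S$ contain every example once.

In both cases $n'$ satisfies the stated bounds.

All machines hold $w$, $z$ and $\tilde w$, initially zero, as well as $\nabla f(\tilde w)$. In a stage, define
$$\psi_i(u)=\phi_i(x_i^Tu)-\phi_i(x_i^T\tilde w)-\phi_i'(x_i^T\tilde w)\,x_i^T(u-\tilde w)\ge0,\qquad \psi_S=\frac1{n'}\sum_{i\in S}\psi_i,$$
$$y=\tau(1-\tau)z+p\tilde w+(1-\tau-p)w-h\nabla f(\tilde w).$$
The subproblem is
$$\min_u\ \psi_S(u)+\frac1{2h}\|u-y\|^2. \tag{5}$$
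In the variable $u-y$, this is a smooth instance with condition number $\kappa'$. Solve it with $\varepsilon'=\tau^2/(720(1+\kappa)^3)$ to obtain $u=w^+$. Define $z^+$ by
$$w^+=\tau z^++p\tilde w+(1-\tau-p)w. \tag{6}$$
Independently, with probability $p+\tau/2$, set $\tilde w^+=w$ and compute its full gradient. Otherwise keep $\tilde w$.

We use the potential
$$\Phi=e_P(w)+e_P(\tilde w)+\rho(z-w^*).$$
Expectations within a stage are conditional on its starting state. Let $w^\circ$ be the exact solution of (5), and let $z^\circ$ and $\Phi^\circ$ be the corresponding values of $z^+$ and $\Phi^+$. Put
$$f_S(u)=f(\tilde w)+\langle\nabla f(\tilde w),u-\tilde w\rangle+\psi_S(u),\qquad G^2=\frac1{n'}\sum_{i\in S}\|\nabla\psi_i(w^\circ)\|^2 .$$
For fixed $u$ we have $\mathbb Ef_S(u)=f(u)$.

**Stability.** We claim that
$$\mathbb Ef(w^\circ)\le\mathbb E\Big[f_S(w^\circ)+\frac{p\gamma}2G^2\Big]. \tag{7}$$
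This is immediate when $S$ is the whole data set. Otherwise, write $S=(i_1,\dots,i_{n'})$ and $a_j=\|\nabla\psi_{i_j}(w^\circ)\|$. Let $w^j$ solve (5) after $i_j$ is replaced by an independent copy.

Deleting term $j$ from (5) leaves a $(1/h)$-strongly convex function whose gradient at $w^\circ$ has norm $a_j/n'$. Its minimizer is thus within $ha_j/n'$ of $w^\circ$. Likewise, it is within $ha_j'/n'$ of $w^j$, where $a_j'$ has the same distribution as $a_j$. Hence
$$\mathbb E\|w^j-w^\circ\|^2\le(2h/n')^2\,\mathbb Ea_j^2 .$$
Smoothness and Cauchy–Schwarz now give
$$\mathbb E[\psi_{i_j}(w^j)-\psi_{i_j}(w^\circ)]\le\frac{2h}{n'}\Big(1+\frac{\kappa'}{n'}\Big)\mathbb Ea_j^2\le\frac{p\gamma}2\,\mathbb Ea_j^2 .$$
The point $w^j$ has the distribution of $w^\circ$ and is independent of $i_j$. Every machine owns equally many positions $j$. So the average over $j$ of $\mathbb E\psi_{i_j}(w^j)$ equals $\mathbb E\frac1n\sum_{i=1}^n\psi_i(w^\circ)$, which proves (7).

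**The exact step.** Let $g=\nabla f_S(w^\circ)$. Since $\nabla\psi_i(\tilde w)=0$, convexity and smoothness of the $\psi_i$ give
$$f_S(\tilde w)\ge f_S(w^\circ)+\langle g,\tilde w-w^\circ\rangle+\tfrac\gamma2G^2 .$$
Give this inequality weight $p$, and add the plain convexity inequalities for $w^*$ and $w$ with weights $\tau$ and $1-\tau-p$. By (6) and (7),
$$\mathbb Ef(w^\circ)\le\tau f(w^*)+pf(\tilde w)+(1-\tau-p)f(w)+\tau\,\mathbb E\langle g,z^\circ-w^*\rangle. \tag{8}$$

Optimality in (5) gives $z^\circ=(1-\tau)z-\tau g/\lambda$. Thus $z^\circ$ minimizes the $\lambda$-strongly convex function $u\mapsto\tau\langle g,u\rangle+\tau\rho(u)+(1-\tau)\rho(u-z)$, and
$$\tau\big[\langle g,z^\circ-w^*\rangle+\rho(z^\circ)-\rho(w^*)\big]\le(1-\tau)\rho(z-w^*)-\rho(z^\circ-w^*).$$
Combine this with (8) and with convexity of $\rho$ applied to (6):
$$\mathbb E[e_P(w^\circ)+\rho(z^\circ-w^*)]\le(1-\tau-p)e_P(w)+p\,e_P(\tilde w)+(1-\tau)\rho(z-w^*).$$
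Adding $\mathbb Ee_P(\tilde w^+)=(p+\frac\tau2)e_P(w)+(1-p-\frac\tau2)e_P(\tilde w)$ yields
$$\mathbb E\Phi^\circ\le(1-\tau/2)\Phi. \tag{9}$$

**The inexact step.** Since $\nabla f(\tilde w)=\nabla P(\tilde w)-\lambda\tilde w$,
$$y-\tilde w=\tau(1-\tau)(z-\tilde w)+(1-\tau-p)(w-\tilde w)-h\nabla P(\tilde w).$$
Each of $w,z,\tilde w$ is within $\sqrt{2\Phi/\lambda}$ of $w^*$. Together with Lemma 9(ii), this gives $\rho(y-\tilde w)\le9(1+\kappa)\Phi$. The subproblem therefore has
$$P'(0)=\psi_S(y)\le\kappa\,\rho(y-\tilde w)\le9(1+\kappa)^2\Phi .$$

Let $\Delta=w^+-w^\circ$. If the subproblem is solved successfully, strong convexity gives $\rho(\Delta)\le\tau^2\varepsilon'P'(0)$. Smoothness and Lemma 9(ii) give
$$\sqrt{e_P(w^+)}\le\sqrt{e_P(w^\circ)}+\sqrt{(1+\kappa)\rho(\Delta)} .$$
Also $z^+-z^\circ=\Delta/\tau$. By Young's inequality and the choice of $\varepsilon'$,
$$\Phi^+\le\Big(1+\frac\tau4\Big)\Phi^\circ+\frac5\tau(1+\kappa+\tau^{-2})\rho(\Delta)\le\Big(1+\frac\tau4\Big)\Phi^\circ+\frac\tau8\Phi .$$
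Since $\Phi^\circ\ge0$, inequality (9) implies $\mathbb E[\Phi^+\mathbf 1_{\rm success}]\le(1-\tau/8)\Phi$.

Initially $\Phi\le3P(0)$. Run
$$J=\Big\lceil\frac8\tau\log\frac{12(1+\kappa)}{\varepsilon\delta}\Big\rceil$$
stages, then use one more pass to return $w$ with $\alpha_i=-\phi_i'(x_i^Tw)$. By Lemma 9(ii) and Markov's inequality, the probability that all stages succeed and the gap exceeds $\varepsilon P(0)$ is at most $\delta/4$.

**Data bounds and cost.** When $S$ is the whole data set, $\sigma$ and $\nu$ are unchanged. Otherwise let $X_S$ be the sampled matrix and put $\ell=\log(8dJ/\delta)$. Since $\mathbb EX_S^TX_S=\frac{n'}nX^TX$, Lemma 8(i) gives $\|X_S\|^2\le2n'\sigma^2+\ell$ except with probability $\delta/(8J)$. As $\kappa'\le n'$, this is the claimed bound on $\sigma'$.

Concavity of $A\mapsto\operatorname{tr}A^{1/2}$ gives $\mathbb E\|X_S\|_*\le\nu\sqrt{n'}$. Replacing a row changes the nuclear norm by at most $2$. By McDiarmid's inequality, $\nu'=\nu+\sqrt{2\ell}$ is valid except with probability $e^{-\ell}\le\delta/(8J)$. With $\delta'=\delta/(4J)$, all stages therefore succeed except with probability $\delta/2$.

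The number of changes of $\tilde w$ is binomial with mean $\mu=J(p+\tau/2)=\tilde O(1+\sqrt{\kappa/n})$. Stop if it exceeds $2\mu+\log(4/\delta)$, which by Lemma 8(i) has probability at most $\delta/4$. Each full gradient takes $\lceil n/b\rceil$ iterations to compute and $\lceil d/q\rceil$ to sum, and there are also never more than $J+1$ of them. This gives the stated cost, with total failure probability at most $\delta$. ∎

### B.3 Proof of Theorem 3

Let $A=X/\sqrt{\gamma n}$. Then $\|A\|^2\le\lambda\kappa\sigma^2$, $\|A\|_F^2\le\lambda\kappa\omega$, and
$$f(w+\Delta)\le f(w)+\langle\nabla f(w),\Delta\rangle+\tfrac12\|A\Delta\|^2. \tag{10}$$
Define
$$z_t=w_{\alpha^{(t)}},\qquad \bar w_t=(1-\theta)w_{t-1}+\theta z_t,\qquad \zeta_t=w_t-\bar w_t .$$
Then $\zeta_0=0$, and the updates give
$$\zeta_{t+1}=\theta(R_t^TR_t-I)(z_{t+1}-w_t),\qquad \bar w_{t+1}-y_t=\theta(z_{t+1}-z_t)-\zeta_t. \tag{11}$$

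We show that $\Phi_t=\mathcal G(w_t,\alpha^{(t)})+2\|A\zeta_t\|^2$ contracts in expectation. Condition on the history before iteration $t$. Drop the index $t$ and write $+$ for $t+1$.

**Sketching error.** Given the mini-batch, $\zeta^+$ has mean zero. By (10), Lemma 7 and the choice of $\theta$,
$$\begin{aligned}
\mathbb E_R\big[P(w^+)+2\|A\zeta^+\|^2\big]&\le P(\bar w^+)+\mathbb E_R\big[\tfrac\lambda2\|\zeta^+\|^2+\tfrac52\|A\zeta^+\|^2\big]\\
&\le P(\bar w^+)+\frac{\lambda\theta^2(d+5\omega\kappa)}q\|z^+-w\|^2\\
&\le P(\bar w^+)+\frac{\lambda\theta}4\|z^+-w\|^2 .
\end{aligned}\tag{12}$$
If $R_t=I$, then $\zeta^+=0$ and the final bound holds trivially.

**Primal step.** Put $u_i=-\phi_i'(x_i^Ty)$. By Fenchel's equality, the tangent to $f$ at $y$ is
$$f_y(\cdot)=-\Psi(u)-\lambda\langle w_u,\cdot\rangle .$$
Using (10), (11), $f_y\le f$ and $\theta^2\|A\|^2\le\lambda/4$, we get
$$f(\bar w^+)\le(1-\theta)f(w)+\theta f_y(z^+)+\tfrac\lambda4\|z^+-z\|^2+\|A\zeta\|^2 .$$
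Moreover,
$$\rho(\bar w^+)=(1-\theta)\rho(w)+\theta\rho(z^+)-\tfrac{\lambda\theta(1-\theta)}2\|z^+-w\|^2 .$$
Since $\theta\le1/2$, the negative term absorbs the last term of (12), and $\|A\zeta\|^2\le2(1-\theta)\|A\zeta\|^2$. Adding $-D(\alpha^+)$ gives
$$\begin{aligned}
\mathbb E_R\Phi^+\le{}&(1-\theta)\big(P(w)+2\|A\zeta\|^2\big)+\Psi(\alpha^+)-\theta\Psi(u)\\
&+(1+\theta)\rho(z^+)-\theta\lambda\langle w_u,z^+\rangle+\tfrac\lambda4\|z^+-z\|^2 .
\end{aligned}\tag{13}$$

**Sampling error.** Let $s=\theta n/b\le1$. A sampled coordinate becomes $(1-s)\alpha_i+su_i$, so $\alpha^+$ is feasible. Strong convexity of the conjugates gives
$$\mathbb E\Psi(\alpha^+)\le(1-\theta)\Psi(\alpha)+\theta\Psi(u)-\frac{\gamma\theta(1-s)}{2n}\|u-\alpha\|^2. \tag{14}$$
The mean of $z^+$ is $\bar z=(1-\theta)z+\theta w_u$. By (1), its variance satisfies
$$V:=\mathbb E\|z^+-\bar z\|^2\le\frac{\theta^2v_0}{\lambda^2nb}\|u-\alpha\|^2 .$$
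Substituting $\theta w_u=\bar z-(1-\theta)z$ and expanding the squares yields
$$\mathbb E\big[(1+\theta)\rho(z^+)-\theta\lambda\langle w_u,z^+\rangle\big]=(1-\theta)\rho(z)-\tfrac{\lambda(1-\theta)}2\mathbb E\|z^+-z\|^2+\lambda V. \tag{15}$$

Insert (14) and (15) into (13). The terms in $\|z^+-z\|^2$ have nonpositive sum, so
$$\mathbb E\Phi^+\le(1-\theta)\Phi+\frac{\gamma\theta}{2n}\Big(\frac{\theta(n+2v_0\kappa)}b-1\Big)\|u-\alpha\|^2\le(1-\theta)\Phi .$$
Finally, $\Phi_0\le P(0)$. The probability bound follows from Markov's inequality. ∎

### B.4 Proof of Theorem 4

Both parts use a bounded number of nested reductions. The logarithms arising in all subproblems are therefore $\tilde O(1)$ in the original parameters.

**(a)** If $\kappa\le r$, Theorem 3 already gives the claim. Otherwise, apply Lemma 1, which reduces the dimension to $\tilde O(r)$. Apply Lemma 2 with $\tau=\frac14\sqrt{r/\kappa}$ to each resulting instance.

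This leaves $\tilde O(\sqrt{\kappa/r})$ instances. Each has dimension and condition number $\tilde O(r)$, and at most $b+\tilde O(\sqrt{nr})$ examples. By Theorem 3, each costs
$$\tilde O\Big(1+\frac{\sqrt{nr}}b+\sigma\sqrt r+\frac rq\Big)$$
iterations. Including the overheads of both lemmas, the total is
$$\tilde O\Big(\sqrt{\kappa/r}+\frac{n+\sqrt{n\kappa}}b+\sigma\sqrt\kappa+\frac{d+\sqrt{r\kappa}}q\Big).$$
The first term is at most $\sqrt{n\kappa}/b$ when $r=n$, and at most $\sqrt{r\kappa}/q$ when $r=d$.

**(b)** We prove the bound $\tilde O(W^{1+1/k}+d/q)$ for all instances by induction on $k$. Note that $W\ge1$.

First apply Lemma 1. At a cost of $\tilde O(W+d/q)$, it leaves $\tilde O(1)$ instances whose parameters satisfy
$$W_1=\tilde O(W),\qquad d_1/q=\tilde O(W).$$

For $k=1$, observe that every instance satisfies
$$\frac\kappa b\le\frac{n\kappa}{b^2}\le W^2,\qquad \frac{\omega\kappa}q\le\sigma\sqrt\kappa\cdot\frac{\nu\sqrt\kappa}q\le W^2 .$$
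So Theorem 3 solves each remaining instance in $\tilde O(W_1^2+d_1/q)=\tilde O(W^2)$ iterations.

To pass from $k$ to $k+1$, apply Lemma 2 to the remaining instances with $\tau=\frac14W^{-1/(k+1)}$. Its overhead is $\tilde O(W/\tau)$. Its $\tilde O(1/\tau)$ subproblems have dimension $d_1$, and the bounds on $n'$, $\sigma'$ and $\nu'$ give
$$W_2=\tilde O(1+\tau W_1)=\tilde O\big(W^{k/(k+1)}\big).$$
By induction, each subproblem costs $\tilde O(W_2^{1+1/k}+d_1/q)=\tilde O(W)$. The total is $\tilde O(W^{1+1/(k+1)}+d/q)$. Taking $k=\lceil1/\eta\rceil$ completes the proof. ∎

### B.5 Proof of Theorem 5

Put $\gamma=\varepsilon/L^2$ and replace each loss by its Moreau envelope
$$\phi_i^\gamma(t)=\min_s\Big\{\phi_i(s)+\frac{(t-s)^2}{2\gamma}\Big\}.$$
The envelope is nonnegative, convex and $(1/\gamma)$-smooth. Evaluating its derivative is a one-dimensional proximal problem, like an SDCA update. It satisfies
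$$\phi_i-\tfrac{\gamma L^2}2\le\phi_i^\gamma\le\phi_i,\qquad (\phi_i^\gamma)^*(a)=\phi_i^*(a)+\tfrac\gamma2a^2 .$$
Hence the original gap is at most the smoothed gap plus $\varepsilon/2$, and the smoothed objective at zero is at most $1$. Apply Theorem 4 with accuracy $\varepsilon/2$. ∎

### B.6 Proof of Theorem 6

Put $a=k/\kappa\le1/2$ and split the examples into $k$ equal groups. Given $s\in[a,1]$ and $c\in\mathbb R^k$, give every example in group $j$ the feature vector $\sqrt s\,e_j$ and the label $c_j$. These instances satisfy the declared data bounds. Output coordinates beyond the first $k$ can only increase $P$, so we discard them. Then
$$w^*=\frac{\sqrt s}{s+a}\,c,\qquad e_P(w)=\frac{s+a}{2\gamma k}\|w-w^*\|^2,\qquad P(0)=\frac{\|c\|^2}{2\gamma k}.$$

Fix a seed. By (2), the vector of messages satisfies $m=\sqrt s\,Bc+(N_0+sN_1)m$, where $N_0$ and $N_1$ are strictly lower triangular $Q\times Q$ matrices. The output is $w=Fm$. None of $B,F,N_0,N_1$ depends on $s$ or $c$. Define
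$$Z(s)=I_k-(s+a)F(I_Q-N_0-sN_1)^{-1}B .$$
For a unit vector $c$,
$$\frac{e_P(w)}{P(0)}=\frac s{s+a}\|Z(s)c\|^2\ge\tfrac12\|Z(s)c\|^2. \tag{16}$$
Since $\det(I_Q-N_0-sN_1)=1$, Sylvester's determinant identity gives
$$\pi(s):=\det Z(s)=\det\big(I_Q-N_0-sN_1-(s+a)BF\big).$$
Thus $\pi$ is a polynomial of degree at most $Q$ with $\pi(-a)=1$. By (16) and $\varepsilon<1/2$, we must have $Q\ge1$.

Let $s_0,\dots,s_Q$ be the extreme points of the degree-$Q$ Chebyshev polynomial, transferred to $[a,1]$. Since $\delta k(Q+1)<1$, some seed succeeds on all the instances $(s_l,e_j)$ simultaneously. For that seed, (16) shows that every column of every $Z(s_l)$ has norm at most $\sqrt{2\varepsilon}$. Hadamard's inequality gives $|\pi(s_l)|\le(2\varepsilon)^{k/2}$.

A polynomial of degree at most $Q$ that is bounded by one at these points is bounded outside the interval by the absolute value of the Chebyshev polynomial. This is Chebyshev's extremal inequality. Therefore
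$$1=\pi(-a)\le(2\varepsilon)^{k/2}\cosh\Big(Q\operatorname{arccosh}\frac{1+3a}{1-a}\Big)\le(2\varepsilon)^{k/2}e^{4Q\sqrt a},$$
where we used $\frac{1+3a}{1-a}\le1+8a\le\cosh(4\sqrt a)$. Rearranging gives $Q\ge\frac18\sqrt{k\kappa}\,\log\frac1{2\varepsilon}$. ∎
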